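\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Individually Competitive Online Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an admission system that must publish a stable matching in each of $T$ rounds, while students (men) withdraw and positions (women) open. Preferences are strict and complete. For two rounds, Bampis, Escoffier and Youssef gave an online algorithm minimizing the total number of divorces, and their solution is in fact optimal for every person at once. How much of this individual guarantee survives with more rounds? Let $\OPT_p$ be the number of divorces that person $p$ would suffer under a planner who knows the future and cares only about $p$. We look for the least $\rho$ such that every $p$ can be guaranteed at most $\rho(\OPT_p+1)$ divorces in expectation.

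With $n$ persons and any number of rounds, we show that the answer is $\log^{2-o(1)}n$. Given the bounds $n$ and $T$, a randomized online algorithm achieves $O(\log T\log n)$ against an oblivious adversary, and every online algorithm needs $\Omega((\log n/\log\log n)^2)$ on some instances. The algorithm comes from the minimax theorem and is not efficient; we also give a deterministic polynomial-time one with ratio $O(\log^3T\log n)$. When $n$ is unrestricted, the best online ratio is $\Theta(\sqrt T)$. The corresponding offline ratios are $\Theta(\log n)$ and $\Theta(\log T)$.
\end{abstract}

\section{Introduction}

A matching of men and women is stable if no man and woman would both rather be with each other than keep their present situation. Gale and Shapley~\cite{GS62} proved that such a matching always exists, and their algorithm underlies many admission procedures. These procedures often run in several rounds, because candidates withdraw and new positions appear. Restoring stability may then break pairs that have already been announced. Each such \emph{divorce} is borne by two particular participants, for whom a small total number of divorces is of little comfort.

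Several works study how to follow a changing market with few modifications.
\begin{itemize}
\item Bredereck et al.~\cite{BCKLN} and Boehmer et al.~\cite{BHN} study the complexity of finding, after a change in the market, a stable matching close to a given one.
\item Gajulapalli et al.~\cite{GLMV} compute second-round assignments that move as few students as possible. They observe that all these assignments move the same students.
\item Faenza et al.~\cite{FFH} choose the first of two matchings when the second market is drawn from a distribution.
\item The closest work is that of Bampis, Escoffier and Youssef~\cite{BEY}, set in the online multistage framework of~\cite{GTW}. When men leave and women arrive, they obtain an optimal online algorithm for two stages. For three stages, they show that no deterministic online algorithm stays within a constant factor of the optimal number of divorces.
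\end{itemize}

\noindent\textbf{Our Contribution.}
The two-stage proof in~\cite{BEY} compares \emph{sets} of divorced men by inclusion. It therefore gives more than an optimal total: a person divorces only if he or she does so in every solution. This suggests a question that, to our knowledge, has not been considered. Over many stages, can one online algorithm serve each person almost as well as a clairvoyant planner devoted to that person alone?

Let $\OPT_p$ be the least number of divorces of $p$ in any sequence of stable matchings. We call an algorithm \emph{individually $\rho$-competitive} if every person $p$ has at most $\rho(\OPT_p+1)$ divorces in expectation. In the model of~\cite{BEY}, with $n$ persons and $T$ stages, we obtain the following bounds on the best $\rho$. Algorithms may be randomized and are given the bounds $n$ and $T$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
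\begin{tabular}{|l|c|c|}
\hline
 & in terms of $n$ (any $T$) & in terms of $T$ (any $n$)\\
\hline
online & $O(\log^2 n)$ and $\Omega\big((\log n/\log\log n)^2\big)$ & $\Theta(\sqrt T)$\\
offline & $\Theta(\log n)$ & $\Theta(\log T)$\\
\hline
\end{tabular}
\end{center}

Thus the conflict between individuals costs one logarithmic factor in $n$, and ignorance of the future costs essentially one more. The online upper bound is more precisely $O(\log T\log n)$. It is an existence result, and we complement it with a deterministic polynomial-time algorithm of ratio $O(\log^3T\log n)$. Summing over the men bounds the objective of~\cite{BEY} by $\rho(\OPT+n)$, where $\OPT$ is the optimal total. So the three-stage impossibility gives way to a polylogarithmic ratio, for any number of stages, once a polylogarithmic number of divorces per person is allowed for free.

We use several known ideas. Passing to a known prior by the minimax theorem, and then following the posterior of an offline solution, is the method of Kesselheim, Molinaro, Patton and Singla~\cite{KMPS}. We round the posterior with the quantile matchings of Teo and Sethuraman~\cite{TS98}, at a geometrically distributed threshold as in low-diameter decompositions~\cite{LS93}. The deterministic algorithm pools budgets in the manner of Azar and Touitou~\cite{AT19}. The main new steps are a tail bound that holds for all persons together (Section~\ref{sec:proof}) and a construction that concentrates divorces on a few unpredictable survivors (Section~\ref{sec:surv}).

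\medskip
\noindent\textbf{Organization of the article.}
Section~\ref{sec:def} sets up the problem. The randomized upper bound is proved in Section~\ref{sec:alg} and the online lower bounds in Section~\ref{sec:lb}. Section~\ref{sec:ext} treats large markets, the offline problem, polynomial running time and university admission.

\section{Definitions}\label{sec:def}

\subsection{Stable matching}

A market consists of men and women, each of whom strictly ranks all persons of the other sex and prefers any of them to being single. A man and a woman \emph{block} a matching if each prefers the other to his or her situation in it. A matching that is not blocked is \emph{stable}.

We use three classical facts. Stable matchings exist, and the men-optimal and women-optimal ones can be found in polynomial time~\cite{GS62}. For any weights on the pairs, so can a stable matching of minimum weight~\cite{VV89}. Finally, all stable matchings of a market match the same set of persons, even when the lists are incomplete (the Rural Hospitals Theorem~\cite{GS85}).

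\subsection{Problem definition}

An instance of $T$-LA-SMP~\cite{BEY} has sets of men $U_0\supseteq\dots\supseteq U_{T-1}$ and sets of women $W_0\subseteq\dots\subseteq W_{T-1}$, with preferences that do not change over time. The special case where no man leaves is $T$-A-SMP. Let $\Delta_t$ be the set of stable matchings of $(U_t,W_t)$. A \emph{solution} is a sequence $(M_0,\dots,M_{T-1})$ with $M_t\in\Delta_t$. An online algorithm chooses $M_t$ after seeing only the markets of stages $0,\dots,t$. Throughout, $n\ge2$ and $T\ge2$ are upper bounds on the numbers of persons and of stages, and the algorithm knows them.

A person $p$ \emph{divorces} at stage $t$ if $p$ belongs to a pair of $M_{t-1}\setminus M_t$. We write $\dv_p$ for the number of divorces of $p$ in a solution, and $\OPT_p$ for its minimum over all solutions. Different persons may attain their minima in different solutions.

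\begin{definition}
An algorithm is \emph{individually $\rho$-competitive} if $\E[\dv_p]\le\rho(\OPT_p+1)$ for every instance and every person $p$. The instance is fixed in advance, and the expectation is over the coins of the algorithm.
\end{definition}

The term $+1$ cannot be dropped. In the three-stage example of~\cite{BEY}, either choice at the second stage can lead to a divorce for a man with $\OPT_p=0$.

Repeating a stage, or removing a repetition, changes no $\OPT_p$, and an algorithm can keep its matching at a repeated stage. As there are at most $n+1$ distinct stages, we may assume in upper bounds that $T=2^k$ with $1\le k=O(\log n)$. For notational convenience, stage $T$ is a copy of stage $T-1$. A \emph{dyadic interval} is a set of stages $[a,b)\subseteq[0,T)$ whose length is a power of two dividing $a$. These intervals form a binary tree with $k+1$ levels.

\subsection{Comparing matchings of different stages}

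We order the possible \emph{states} of each person as follows:
\begin{align*}
\text{man:}&\quad \text{single}<\text{last choice}<\dots<\text{first choice}<\text{gone};\\
\text{woman:}&\quad \text{not yet arrived}<\text{first choice}<\dots<\text{last choice}<\text{single}.
\end{align*}
A matching $M$ of some stage is identified with the vector of states $M(p)$. The symbols $\le$, $\vee$ (maximum) and $\wedge$ (minimum) are meant coordinatewise. At stage $t$, an online algorithm can compare any two states that a person can occupy at stages up to $t$.

The next lemma is a version of the lattice property for changing markets (compare~\cite{BRR97}). The join is the matching built in the dominance proof of~\cite{BEY}.

\begin{lemma}\label{lem:lattice}
If $s\le t$, $M\in\Delta_s$ and $N\in\Delta_t$, then $M\wedge N\in\Delta_s$ and $M\vee N\in\Delta_t$.
\end{lemma}
\begin{proof}
Let $P$ be the set of persons with $M(p)>N(p)$. They are present at both stages. A man of $P$ prefers his partner in $M$ to his state in $N$, so by stability of $N$ this partner is in $P$. A woman of $P$ prefers her partner in $N$ to her state in $M$, so by stability of $M$ this partner is in $P$. Hence $P$ has as many men as women, and both $M$ and $N$ match $P$ perfectly within itself. It follows that $M\vee N$, which is $M$ on $P$ and $N$ elsewhere, is a matching of stage $t$. Likewise $M\wedge N$ is a matching of stage $s$.

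A pair $(u,w)$ blocks a matching $V$ exactly when $V(u)<w$ and $V(w)>u$; these inequalities imply that both are present. So a pair blocking $M\vee N$ or $M\wedge N$ would block $M$ or $N$.
\end{proof}

Let $L_t$ and $H_t$ be the lowest (women-optimal) and highest (men-optimal) elements of $\Delta_t$. By Lemma~\ref{lem:lattice}, both are nondecreasing in $t$. When a person $p$ is fixed, we write $l_t=L_t(p)$ and $h_t=H_t(p)$. A \emph{move} of $p$ is a change of state; every divorce is a move.

With two stages, the solution $(H_0,H_0\vee L_1)$ moves $p$ only if $h_0<l_1$, and then every solution moves $p$. This is the individual optimality mentioned in the introduction.

\section{An individually competitive online algorithm for $T$-LA-SMP}\label{sec:alg}

Our algorithm imitates the following offline \emph{reference solution}:
\begin{equation}\label{eq:ref}
X_t=\bigvee_{\text{dyadic }[a,b)\,\ni\, t}(H_a\wedge L_b).
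\end{equation}
Each term lies in $\Delta_a$ for some $a\le t$, and the term of $[t,t+1)$ lies in $\Delta_t$. So $X_t\in\Delta_t$ by Lemma~\ref{lem:lattice}.

Suppose first that the instance is drawn from a known distribution $\mu$. We name the persons $1,\dots,n$ in order of appearance and treat an unused name as a woman who never arrives, so there are finitely many instances. Let $\pi_t$ be the conditional distribution of $X_t$ given the markets of stages $0,\dots,t$. For $0<\lambda\le1$, define the quantile matching
\[
Q_t^\lambda=\bigvee_{S\subseteq\Delta_t:\ \pi_t(S)\ge\lambda}\ \ \bigwedge_{N\in S}N .
\]
It belongs to $\Delta_t$, and for every person $p$ and state $x$,
\begin{equation}\label{eq:quant}
Q_t^\lambda(p)>x\iff\pi_t\{N:N(p)>x\}\ge\lambda .
\end{equation}

The algorithm \emph{Quantile}$(\mu)$ starts with $M_0=H_0$ and proceeds as follows at each stage $t\ge1$.
\begin{enumerate}
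\item Draw independently $G_t\in\{0,\dots,k\}$ with $\Pr[G_t\ge i]=2^{-i}$ for $0\le i\le k$. Set $\lambda_t=1-G_t/(2k)$, which is at least $1/2$.
\item Output $M_t=M_{t-1}\vee Q_t^{\lambda_t}$.
\end{enumerate}
By Lemma~\ref{lem:lattice}, $M_t\in\Delta_t$. The main technical statement is that this algorithm protects even a person who is designated in hindsight.

\begin{property}[Hindsight property]\label{prop:main}
Let an instance and a person $p$ be drawn from any joint distribution, and let $\mu$ be the distribution of the instance. Then Quantile$(\mu)$ satisfies
\[
\E\left[\frac{\dv_p}{\OPT_p+1}\right]=O(\log T\log n),
\]
with an absolute implied constant.
\end{property}

\begin{theorem}\label{thm:upper}
For all $n$ and $T$, there is a randomized online algorithm that is individually $O(\log T\log n)$-competitive on the instances of $T$-LA-SMP with at most $n$ persons. For any number of stages, the ratio $O(\log^2n)$ is achievable.
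\end{theorem}
\begin{proof}
Consider the finite zero-sum game in which one player picks a deterministic online algorithm, the other picks an instance and a person $p$, and the first pays $\dv_p/(\OPT_p+1)$. By Property~\ref{prop:main}, every mixed strategy of the second player has a reply of expected cost $O(\log T\log n)$. By the minimax theorem, a single mixed strategy of the first player achieves this bound against every instance and every person. The last claim follows since we may take $T\le n+1$.
\end{proof}

It remains to prove the hindsight property.

\subsection{Preliminary properties}

\subsubsection{Epochs}

\begin{lemma}\label{lem:opt}
Fix a person $p$. If $t_1<\dots<t_m$ are stages with $h_{t_i}<l_{t_{i+1}}$ for all $i<m$, then $m\le\OPT_p+2$.
\end{lemma}
\begin{proof}
In any solution, the states of $p$ at these stages are strictly increasing. For $1<i<m$, the state at $t_i$ is thus neither the lowest nor the highest one. So it is a partner, whom $p$ loses by stage $t_{i+1}$.
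\end{proof}

Let $\tau(s)$ be the first stage $t$ with $l_t>h_s$, or $T$ if there is none. Starting from $s=0$ and iterating $\tau$ partitions $[0,T)$ into intervals $[s,\tau(s))$, the \emph{epochs} of $p$. By Lemma~\ref{lem:opt} there are at most $\OPT_p+2$ of them.

\subsubsection{Reduction to large moves}

Let $\F_t$ be generated by the markets up to stage $t$ and by $G_1,\dots,G_t$. The coins are independent of the instance, so $\pi_t$ is also the distribution of $X_t$ given $\F_t$. For a fixed person $p$, put
\[
x_t=M_t(p),\qquad q_t(x)=\pi_t\{N:N(p)>x\},\qquad A_t=\{x_{t-1}<X_t(p)\le x_t\},
\]
and
\[
y_t=\Pr[A_t\mid\F_t]=q_t(x_{t-1})-q_t(x_t).
\]
A move at stage $t$ is \emph{large} if $y_t\ge1/(2k)$.

\begin{lemma}\label{lem:large}
On each instance in the support of $\mu$, the expected number of moves of $p$ is at most one plus twice the expected number of large moves of $p$.
\end{lemma}
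\begin{proof}
Fix $G_1,\dots,G_{t-1}$, and let $i\ge0$ be the least integer with $q_t(x_{t-1})\ge1-i/(2k)$. By~\eqref{eq:quant}, $p$ moves at stage $t$ exactly when $G_t\ge i$, and in all cases $q_t(x_t)<\lambda_t$. So the move is large when $G_t\ge i+1$. If $i<k$, a large move is therefore at least half as likely as a move. If $i\ge k$, a move has probability at most $1/T$. Summing over $t$ gives the claim.
\end{proof}

\subsubsection{Forecasts of disjoint events}

The following is a case of a classical moment inequality (see~\cite{Gar73}). The event $E_t$ need not be $\F_t$-measurable.

\begin{lemma}\label{lem:moment}
Let $E_a,\dots,E_{b-1}$ be pairwise disjoint events, and let $S=\sum_t\Pr[E_t\mid\F_t]$. Then $\E[e^{S/2}\mid\F_a]\le2$.
\end{lemma}
\begin{proof}
Put $z_t=\Pr[E_t\mid\F_t]$. Disjointness gives $\E[\sum_{t'\ge t}z_{t'}\mid\F_t]\le1$ for all $t$. We have
\[
S^m\le m!\sum_{t_1\le\dots\le t_m}z_{t_1}\cdots z_{t_m}.
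\]
Conditioning on $\F_{t_{m-1}}$ removes the sum over $t_m$. Repeating this gives $\E[S^m\mid\F_a]\le m!$, and hence $\E[e^{S/2}\mid\F_a]\le\sum_{m\ge0}2^{-m}=2$.
\end{proof}

\subsection{Proof of the hindsight property}\label{sec:proof}

Fix a name $p$ and a stage $s$, and write $h=h_s$ and $\tau=\tau(s)$. Let $Z(p,s)$ be the number of large moves of $p$ in $[s,\tau)$. A move at a stage $t$ with $s<t<\tau$ is \emph{low} if $x_t<h$, and \emph{high} if $x_{t-1}\ge h$. Since $x_t$ is nondecreasing, at most two moves in $[s,\tau)$ are neither low nor high.

\begin{lemma}\label{lem:low}
The sum $S_1$ of $y_t$ over the low moves satisfies $\E[e^{S_1/2}]\le2^k$.
\end{lemma}
\begin{proof}
Partition $[s+1,T)$ into at most $k$ dyadic intervals, and let $I$ be one of them. We claim that $\min(X_t(p),h)$ is the same for all $t\in I$. A dyadic interval containing $t$ either contains $I$ or lies inside $I$. If $[a,b)\subseteq I$, then $h_a\ge h$, so its term in~\eqref{eq:ref}, truncated at $h$, equals $\min(l_b,h)$. This is largest for $[a,b)=I$, which proves the claim.

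The ranges $(x_{t-1},x_t]$ are pairwise disjoint, and for low moves they lie below $h$. So the events $A_t\cap\{\text{low move at }t\}$, for $t\in I$, are pairwise disjoint. Whether a low move occurs at $t$ is $\F_t$-measurable. We conclude by applying Lemma~\ref{lem:moment} to each interval of the partition, from the last to the first.
\end{proof}

For a high move at stage $t$, let $J_t=[a_t,b_t)$ be the largest dyadic interval that contains $t$ and satisfies $h_{a_t}>x_{t-1}$. It exists because $h_t\ge x_t>x_{t-1}$. The move is \emph{partial} if $x_t<h_{a_t}$, and \emph{full} otherwise. The type of the move and the interval $J_t$ are $\F_t$-measurable.

In~\eqref{eq:ref}, the intervals larger than $J_t$ contribute at most $x_{t-1}$ to $X_t(p)$, and the smaller ones at most $l_{b_t}$. Therefore
\begin{equation}\label{eq:key}
X_t(p)>x\iff l_{b_t}>x\qquad\text{whenever }x_{t-1}\le x<h_{a_t}.
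\end{equation}

\begin{lemma}\label{lem:nest}
If high moves occur at stages $t<t'$ and $X_t(p)>x_{t-1}$, then $J_{t'}\subseteq J_t$.
\end{lemma}
\begin{proof}
By~\eqref{eq:key}, $l_{b_t}>x_{t-1}\ge h$. So $t'<\tau\le b_t$, that is, $t'\in J_t$, and the two intervals are nested. If $J_{t'}$ strictly contained $J_t$, the maximality of $J_t$ would give $h_{a_{t'}}\le x_{t-1}\le x_{t'-1}$. This contradicts the definition of $J_{t'}$.
\end{proof}

\begin{lemma}\label{lem:high}
The sum $S_2$ of $y_t$ over the partial moves satisfies $\E[e^{S_2/2}]\le2$. For $0\le j\le k$, the number $C_j$ of full moves with $|J_t|=2^j$ satisfies $\E[e^{C_j/4}]\le2$.
\end{lemma}
\begin{proof}
Let $E_t=A_t\cap\{\text{partial move at }t\}$. On this event, \eqref{eq:key} gives $x_{t-1}<l_{b_t}\le x_t$. If $E_t$ and $E_{t'}$ both held with $t<t'$, Lemma~\ref{lem:nest} would give
\[
x_{t'-1}<l_{b_{t'}}\le l_{b_t}\le x_t\le x_{t'-1}.
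\]
So these events are disjoint, and Lemma~\ref{lem:moment} gives the first claim.

Now let $E_t$ be the event that a full move with $|J_t|=2^j$ occurs at $t$ and that $X_t(p)>x_{t-1}$. If $E_t$ and $E_{t'}$ both held with $t<t'$, Lemma~\ref{lem:nest} would give $J_{t'}=J_t$. This is impossible because $x_{t'-1}\ge x_t\ge h_{a_t}$. So these events are disjoint too. At each move counted by $C_j$ we have $\Pr[E_t\mid\F_t]=q_t(x_{t-1})\ge\lambda_t\ge1/2$. Lemma~\ref{lem:moment} gives the second claim.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:main}]
By the definition of large moves,
\[
Z(p,s)\le2+2k(S_1+S_2)+\sum_{j=0}^kC_j .
\]
If $m$ random variables satisfy $\E[e^{\theta Y_i}]\le C$ with $\theta>0$, then Jensen's inequality gives $\E[\max_iY_i]\le\theta^{-1}\ln(Cm)$. We apply this to each term, over the $nT$ pairs $(p,s)$. By Lemmas~\ref{lem:low} and~\ref{lem:high}, the variable $Z^*=\max_{p,s}Z(p,s)$ satisfies
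\[
\E[Z^*]\le2+4k\ln(2^knT)+4k\ln(2nT)+4(k+1)\ln(2nT)=O(k\log n).
\]
Every person $p$ has at most $2(\OPT_p+1)$ epochs, and so makes at most $2(\OPT_p+1)Z^*$ large moves. Apply Lemma~\ref{lem:large} conditionally on the instance and the designated person, and then average. This gives $\E[\dv_p/(\OPT_p+1)]\le4\E[Z^*]+1$.
\end{proof}

\section{Lower bounds for online algorithms}\label{sec:lb}

The following bounds hold for randomized algorithms with unlimited running time, even if no man ever leaves.

\begin{theorem}\label{thm:lower}
Suppose that an online algorithm is individually $\rho$-competitive on the instances of $T$-A-SMP with at most $n$ persons.
\begin{enumerate}
\item If $n$ is large and $\log_2^5n\le T\le n$, then $\rho=\Omega\big(\log T\log n/(\log\log n)^2\big)$.
\item If $n\ge T^{C\sqrt T}$ for a suitable absolute constant $C$, then $\rho=\Omega(\sqrt T)$.
\end{enumerate}
\end{theorem}

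We first encode a scheduling problem in a market, and then construct hard inputs for that problem.

\subsection{Chains of tasks}

A \emph{task system} has a fixed set of \emph{chains}, each either \emph{active} or \emph{passive}. A chain $c$ has a fixed list of potential tasks $(c,1),(c,2),\dots$, and an initial segment of this list is \emph{released} over time, in order. Nothing is released at stage $0$. When a task $v$ of an active chain is released, a task $\bar v$ of a passive chain is released with it, and distinct tasks $v$ have distinct $\bar v$. A released task of an active chain may be declared \emph{due}, and then stays due.

A set of released tasks is \emph{feasible} if it consists of a prefix of each chain, contains all due tasks, and contains $\bar v$ whenever it contains $v$. A schedule picks a feasible set at every stage. The \emph{cost} of a chain is the number of stages at which its prefix changes.

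The following encoding is in the spirit of Irving and Leather~\cite{IL86}. In addition, it must not reveal the future.

\begin{lemma}\label{lem:encode}
A task system with $m$ chains and potential tasks in total can be encoded by an instance of $T$-A-SMP with $O(m)$ persons, including a man $u_c$ for each chain $c$, so that:
\begin{itemize}
\item the market of stage $t$ depends only on the history of the system up to stage $t$;
\item at each stage, every stable matching represents a feasible set, and every feasible set is represented;
\item $u_c$ is always matched, and $\dv_{u_c}$ is the cost of $c$ in the represented schedule.
\end{itemize}
\end{lemma}
\begin{proof}
We first use incomplete lists. The men are the $u_c$ and one man $m_v$ for each potential task $v$. Each chain $c$ has a woman $w_{c,0}$ from the start. A woman $w_v$ arrives when $v$ is released, and a woman $z_v$ arrives when $v$ becomes due. The lists are as follows, best first, with absent or undefined persons omitted.
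\[
\begin{array}{|l|l|}
\hline
\textbf{Men}&\textbf{Women}\\
\hline
u_c:\ \dots,\ w_{c,2},\ w_{c,1},\ w_{c,0} & w_{c,i}:\ m_{c,i},\ \ast,\ u_c,\ m_{c,i+1}\\
m_{c,i}:\ w_{c,i-1},\ \ast,\ w_{c,i} & z_v:\ m_v\\
\hline
\end{array}
\]
For each released task $v$ of an active chain, the entry $\ast$ is $z_v$ in the list of $m_v$, it is $m_{\bar v}$ in the list of $w_v$, and it is $w_v$ in the list of $m_{\bar v}$. All other entries $\ast$ are empty.

Let $A$ be a union of prefixes of released tasks. If $c$ has $j$ released tasks, of which $i$ are in $A$, then the matching $M(A)$ contains the pairs
\[
(u_c,w_{c,i}),\qquad(m_{c,e},w_{c,e-1})\ \text{ for }1\le e\le i,\qquad(m_{c,e},w_{c,e})\ \text{ for }i<e\le j .
\]
Everyone else is single. The women whom $u_c$ prefers to $w_{c,i}$ have their first choices, and so do the men $m_{c,e}$ with $e\le i$. For $e>i$, the woman $w_{c,e-1}$, if present, prefers her partner to $m_{c,e}$. So only the entries $\ast$ can block. For a due task $v$, the pair $(m_v,z_v)$ blocks exactly when $v\notin A$. The pair $(m_{\bar v},w_v)$ blocks exactly when $v\in A$ and $\bar v\notin A$. Hence $M(A)$ is stable if and only if $A$ is feasible.

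The set of all released tasks is feasible. By the Rural Hospitals Theorem, every stable matching therefore matches the same persons as the matchings $M(A)$. The $j+1$ women of a passive chain accept only men of that chain, so they take all of its $j+1$ matched men. Thus no pair joins two chains. Within a chain, the partner of $u_c$ determines all the other pairs. So every stable matching has the form $M(A)$.

To complete the lists, give each potential person $p$ a reserve partner $\hat p$, who is present from the start and ranks $p$ first. Put $\hat p$ just after the short list of $p$, and fill all remaining places in a fixed order of names. In a stable matching, every original person $p$ who is present does at least as well as $\hat p$. Deleting the reserves thus leaves a stable matching for the short lists. Conversely, take a stable matching for the short lists, give each single person his or her reserve, and match the unused reserves stably among themselves. The result is stable for the complete lists.
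\end{proof}

We record two observations. First, suppose that all tasks ever released in $c$ are released by stage $t_c$, and that before $t_c$ no task of $c$ is due or equal to $\bar v$ for a due task $v$. Then
\begin{equation}\label{eq:one}
\OPT_{u_c}\le1,
\end{equation}
since we can use the smallest feasible set before $t_c$, and all released tasks from then on.

Second, given any schedule, let $\sigma(v)$ be the first stage at which $v$ is in the chosen set, or $\infty$ if there is none. If $\sigma(v)$ is finite, the prefix of the chain of $v$ changes at that stage. Moreover $\sigma(\bar v)\le\sigma(v)$.

\subsection{Concentrating the divorces on survivors}\label{sec:surv}

\begin{lemma}\label{lem:hard}
Let $B\ge2$ and $d,R\ge1$ be integers. An online algorithm that is individually $\rho$-competitive on instances with $RB^d+1$ stages and $O(dRB^{d+R})$ persons has $\rho\ge\min(B,dR)/16$.
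\end{lemma}
\begin{proof}
We build a random task system. It has $B^{d+R}$ passive chains, each with $dR$ potential tasks, and all of them are initially \emph{alive}. After stage $0$ come $R$ rounds of $B^d$ stages each. Within a round we number the stages $0,\dots,B^d-1$.

At the start of a round, arrange the alive chains by a fixed rule in an array with rows $0,\dots,B^d-1$. Cut each row into groups of $B$ chains. At stage $j$, one chain in each group of row $j$ is chosen uniformly and independently to survive, and the others \emph{die}.

The round has one active chain for every choice of a column, a level $\ell\in\{1,\dots,d\}$, a multiple $s$ of $B^\ell$ in $[0,B^d)$, and an offset $o\in[0,B^{\ell-1})$. Its tasks $v_0,\dots,v_{B-1}$ are all released at stage $s$. Put
\[
j_i=s+iB^{\ell-1}+o .
\]
The task $\bar v_i$ is the next task of the passive chain in row $j_i$ of the column; simultaneous releases are ordered by level. The task $v_i$ becomes due at stage $j_i$ if the chains in rows $j_0,\dots,j_i$ of the column all die. Otherwise it never becomes due. In this way each passive chain of the array receives exactly one task per level.

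Inequality~\eqref{eq:one} applies to every chain. For an active chain take $t_c=s$. For a passive chain take the stage at which it dies, or the last stage if it never dies. So, for every outcome of the construction, every chain has expected cost at most $2\rho$. Assume that $\rho\le B/16$; we show that $\rho\ge dR/16$.

\medskip\noindent\textbf{Active chains force early work.}
Call $v_i$ \emph{early} if $\sigma(v_i)<s+iB^{\ell-1}$. With probability $(1-1/B)^B\ge1/4$, all the tasks of a given active chain become due. In that case each $v_i$ that is not early has $\sigma(v_i)\in[s+iB^{\ell-1},j_i]$. These ranges are disjoint, so the cost of the chain plus its number of early tasks is at least $B$. Its expected number of early tasks is therefore at least $B/4-2\rho\ge B/8$.

\medskip\noindent\textbf{Passive chains pay for it.}
For each early task $v$, give a \emph{mark} to the chain of $\bar v$. By the previous step, the chains in the array of a round receive on average at least $d/8$ marks in that round, in expectation.

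Consider a chain in row $j$, and let $s_\ell$ be $j$ rounded down to a multiple of $B^\ell$. A mark of level $\ell$ means that $\sigma(v)<s_{\ell-1}$, and it implies $\sigma(\bar v)\in[s_\ell,s_{\ell-1})$. These ranges are disjoint. So the cost of a passive chain is at least its total number of marks.

\medskip\noindent\textbf{Marks accumulate.}
Since $s_{\ell-1}\le j$, the marks that a chain of row $j$ receives in this round and in the earlier ones are determined before stage $j$. The chain then survives with probability $1/B$, independently of these marks. Exactly a fraction $1/B$ of the chains survive, so the selection preserves the expected average number of marks. After $R$ rounds, the expected average number of marks of the survivors is thus at least $dR/8$.

The set of survivors depends only on the outcome of the construction, and not on the coins of the algorithm. Hence $2\rho\ge dR/8$.
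\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first claim, with logarithms in base $2$, take
\[
B=\lceil\log^2n\rceil,\qquad d=\left\lfloor\frac{\log T}{2\log B}\right\rfloor,\qquad R=\left\lfloor\frac{\log n}{4\log B}\right\rfloor .
\]
For large $n$ we have $d,R\ge1$ and $dR\le B$. The instances have at most $\sqrt T\log n+1\le T$ stages and $O(n^{3/4}\log^2n)\le n$ persons. Lemma~\ref{lem:hard} gives $\rho\ge dR/16$. For the second claim, take $d=1$ and $B=R=\lfloor\sqrt{T-1}\rfloor$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{When the market is arbitrarily large}

The second bound of Theorem~\ref{thm:lower} is tight.

\begin{theorem}
There is a deterministic polynomial-time online algorithm for $T$-LA-SMP that is individually $6\sqrt T$-competitive, whatever the number of persons.
\end{theorem}
\begin{proof}
Output $M_t=H_t$ if $t$ is a perfect square, and $M_t=M_{t-1}\vee L_t$ otherwise. Consider an epoch $[s,\tau(s))$ of $p$. At most $2\sqrt T$ of its stages precede the first square that is at least $s$. From that square to the end of the epoch, the state of $p$ is at least $h_s\ge l_t$, so $p$ moves only at positive squares. This gives at most $3\sqrt T$ moves in each of at most $\OPT_p+2$ epochs.
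\end{proof}

\subsection{When the future is known}

\begin{theorem}
In every instance of $T$-LA-SMP, the reference solution has $\dv_p\le\lceil\log_2T\rceil(\OPT_p+1)$ for all $p$. Conversely, for every $d\ge1$ there is an instance of $T$-A-SMP with $T=2\cdot4^d+1$ and $O(d4^d)$ persons in which every solution, randomized or not, has $\E[\dv_p]\ge d/3$ for some $p$ with $\OPT_p\le1$. The best offline ratio is thus $\Theta(\log n)$ when $T$ is unrestricted, and $\Theta(\log T)$ when $n$ is unrestricted.
\end{theorem}
\begin{proof}
A term of $X_{t-1}$ that is absent from $X_t$ has $b=t$, so it is at most $L_t\le X_t$. Hence $X_t$ is nondecreasing. Suppose that $p$ moves at stage $t\ge1$. The largest dyadic interval $[t,b)$ starting at $t$ gives the largest new term, and it is the right half of a dyadic interval $[a,b)$. Then
\[
\min(h_t,l_b)>X_{t-1}(p)\ge\min(h_a,l_b),
\]
so $h_a<l_b$. By Lemma~\ref{lem:opt}, at most $\OPT_p+1$ dyadic intervals of any given length satisfy this inequality. There are $k$ possible lengths, and $[a,b)$ determines $t$. This proves the upper bound.

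For the converse, take active chains numbered $1,\dots,4^d$ and passive chains numbered $1,\dots,2\cdot4^d$. Active chain $s$ has tasks $v_1,\dots,v_d$, released at stage $s$. The task $v_i$ becomes due at stage $j=s+4^i$, and $\bar v_i$ belongs to passive chain $j$. Inequality~\eqref{eq:one} applies to every chain, with $t_c$ equal to its number.

If $\sigma(v_i)\ge s+4^i/2$, then active chain $s$ changes between $4^i/2$ and $4^i$ stages after $s$. Otherwise passive chain $j$ changes between $4^i/2$ and $4^i$ stages before $j$. Distinct pairs $(s,i)$ give distinct changes. So the $3\cdot4^d$ chains have total cost at least $d4^d$ in every schedule.
\end{proof}

\subsection{A deterministic polynomial-time algorithm}

\begin{theorem}\label{thm:det}
There is a deterministic polynomial-time online algorithm for $T$-LA-SMP which, given $T$, guarantees $\dv_p=O(\log^2T\cdot\OPT_p+\log^3T\log n)$ for every person $p$.
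\end{theorem}

We replace the prior by fictitious money. A person who wants to move in advance must pay those who are moved as a result, and is rewarded if they soon would have had to move anyway.

\begin{lemma}[Auction]\label{lem:auction}
Given $M\in\Delta_t$, prices $\alpha_p>0$ and budgets $\beta_p\ge0$, one can compute in polynomial time a matching $M'\in\Delta_t$ with $M'\ge M$, and payments between persons (possibly to themselves), such that:
\begin{enumerate}
\item each $p$ pays at most $\beta_p$ and receives at most $\alpha_p$, and receives exactly $\alpha_p$ if $M'(p)>M(p)$;
\item if $N\in\Delta_t$ and $N(p)>M'(p)$, then $p$ pays exactly $\beta_p$, and every person $q$ paid by $p$ has $N(q)>M(q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $M'=M$ and give each person $p$ one turn. While $M'(p)<H_t(p)$, let $V$ be the least element of $\Delta_t$ with $V\ge M'$ and $V(p)>M'(p)$. It exists by Lemma~\ref{lem:lattice}. It is a minimum weight stable matching if each pair is weighted by its position in the man's order of states, with a prohibitive weight on the pairs that violate the constraints.

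As far as the budget allows, $p$ pays the unpaid part of the price of each $q$ with $V(q)>M'(q)$. If all these prices are now paid, set $M'=V$ and continue. Otherwise the turn ends. Each update improves the partner of some man, so there are at most $n^2$ updates. Claim~1 holds by construction.

For claim~2, the turn of $p$ ended below $H_t(p)$, so the budget ran out. Consider $M'$ and $V$ at a moment when $p$ paid $q$. The minimality of $V$ gives $V\le N\vee M'$. Since $V(q)>M'(q)$, we get $N(q)>M'(q)\ge M(q)$.
\end{proof}

Let $K=120(k+1)$. Each person has one account for each of the $k+1$ lengths of dyadic intervals, with initial balance $1$. The algorithm keeps a matching $M$, initially $H_0$, and holds an auction for each dyadic interval $I=[a,b)$ at stage $a$. We say that $p$ is \emph{behind} at $I$ if $L_b(p)$ exceeds the state of $p$ just before this auction. This becomes known at stage $b$. We say that $p$ \emph{bids} at $I$ if $I$ is a right child in the tree and $p$ was behind at its left sibling. Stage $t$ runs as follows.
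\begin{enumerate}
\item For each dyadic interval $[a,t)$, everyone who was behind at it pays back $K$ times each payment received in its auction, using the accounts for that length.
\item Replace $M$ by $M\vee L_t$.
\item For each dyadic interval $I=[t,b)$, from the largest to the smallest, run the auction and replace $M$ by $M'$. If $\omega_p$ is the balance of $p$ for the length of $I$, the price is $\alpha_p=\omega_p/K^2$. The budget is $\beta_p=\omega_p/K$ if $p$ bids at $I$, and $0$ otherwise.
\item Output $M$.
\end{enumerate}
Each auction multiplies a common denominator of the balances by at most $K^2$, so the running time is polynomial.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Fix $p$. Say that $p$ \emph{wins} at $[a,b)$ if $p$ bids there and $\min(h_a,l_b)>M'(p)$, where $M'$ is the result of the auction. Let $D$ be the number of intervals at which $p$ is behind, and $F$ the number at which $p$ wins. Let $Y$ be the number of auctions that move $p$ although $p$ neither bids nor is behind.

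There are at most $D$ bids. If step~2 moves $p$ at stage $t$, then $p$ was behind at $[t-1,t)$. Hence $\dv_p\le Y+3D$.

\medskip\noindent\textbf{Balances.}
An auction and its repayments multiply the corresponding balance of $p$ by at least $1-2/K\ge e^{-4/K}$. If $p$ neither bids nor is behind, the factor is at least $1$, and it equals $1+1/K^2$ if $p$ moves. If $p$ wins, apply Lemma~\ref{lem:auction} with $N=H_a\wedge L_b$. It shows that the whole budget of $p$ went to persons who are behind, so the factor is at least $2-2/K\ge e^{2/5}$.

After the repayments, the balances for any one length are positive and sum to $n$. (For the analysis, we also make the repayments of stage $T$.) The product of the final balances of $p$ is thus at most $n^{k+1}$, and
\begin{equation}\label{eq:money}
\frac{2F}{5}+\frac{Y}{2K^2}-\frac{8D}{K}\le(k+1)\ln n .
\end{equation}

\noindent\textbf{Bounding $D$.}
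Let $\mathcal T$ be the set of intervals $[a,b)$ such that $l_b$ exceeds the state of $p$ just \emph{after} their auction. The matching only increases, and parents are auctioned before their children. So $\mathcal T$ is closed under taking parents, and an interval at which $p$ is behind is the root or a child of a member of $\mathcal T$. Thus $D\le2|\mathcal T|+1$.

Call a right child a \emph{fork} if both it and its sibling are in $\mathcal T$. If there are $f$ forks, then $\mathcal T$ has at most $f+1$ leaves, and $|\mathcal T|\le(k+1)(f+1)$. At a fork $[a,b)$, the person $p$ bids, and either wins or has $M'(p)=h_a<l_b$.

Consider two forks $[a,b)$ and $[a',b')$ of the second kind. Their left ends differ, say $a<a'$. If $b\le a'$, then $h_a<l_b\le l_{a'}$. Otherwise the left sibling of $[a',b')$ is a proper subinterval of $[a,b)$ that belongs to $\mathcal T$, and again $h_a<l_{a'}$. By Lemma~\ref{lem:opt} there are at most $\OPT_p+2$ forks of the second kind. Therefore
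\[
D\le3(k+1)(F+\OPT_p+3).
\]

Substituting this into~\eqref{eq:money} gives
\[
\frac F5+\frac{Y}{2K^2}\le(k+1)\ln n+\frac{\OPT_p+3}{5}.
\]
So $F=O(\OPT_p+k\log n)$, and both $Y$ and $D$ are $O(k^2\OPT_p+k^3\log n)$.
\end{proof}

\subsection{University-admission case}

Suppose that students leave and seats open, or that students arrive and seats close. As in~\cite{BEY}, replace each university by its seats, which all students rank consecutively and in the same order. A student should be charged only for losing his or her university, and not for changing seats within it. The same applies to the benchmark $\OPT_p$.

For this purpose, merge the states of a student that correspond to the same university. Merging consecutive states commutes with $\vee$ and $\wedge$. Our upper bounds use only two facts about states: the map $M\mapsto M(p)$ takes values in a linear order and commutes with these operations, and every state other than the two extreme ones is a partner. Both facts remain true after merging. So all our upper bounds hold for each student, with $n$ the number of students and seats.

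\section{Conclusion}

When men leave and women arrive, one online algorithm can keep everyone within a polylogarithmic factor of his or her own best case in hindsight. The optimal exponent of $\log n$ is $2$ for randomized online algorithms, against $1$ offline. A factor $(\log\log n)^2$ remains between our online bounds. We also do not know whether $O(\log^2n)$ can be reached deterministically or in polynomial time; Theorem~\ref{thm:det} gives $O(\log^4n)$ under both restrictions.

\end{document}
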